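# Prize-collecting Steiner trees with additive degree violation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Degree-Constrained Steiner Tree problem admits ratio 2 for the cost with degrees at most $b(v)+3$. The reduction of Khandekar, Kortsarz, and Nutov extends this to the prize-collecting version, even with submodular penalties, but it multiplies the degree bounds by a constant larger than 1. We ask whether penalties force this loss, and show that the answer depends on the penalties.

For ordinary (modular) node penalties in undirected graphs there is no loss. We compute in polynomial time a tree with degrees at most $b(v)+3$ whose cost plus penalty is at most $2c^*+\pi^*$, where $c^*$ and $\pi^*$ are the cost and the penalty of an optimal tree. The same method gives ratio 5, with degrees at most $b(v)+5$, for the minimum-cost degree-constrained tree that contains $k$ terminals.

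For monotone submodular penalties given by an evaluation oracle the loss is unavoidable. If the degrees must be at most $b(v)/(1-\mu)+O(1)$, then polynomially many queries do not suffice for any fixed ratio below $1/\mu$. This matches the known reduction for every $\mu\le 1/3$.

*Keywords:* Network design; Degree constraints; Prize-collecting; Iterative rounding

## 1. Introduction

### 1.1. Problems considered

Deciding whether a set of terminals can be connected within given degree bounds is NP-hard, so approximation algorithms are allowed to exceed the bounds. The strongest guarantees are *additive*: the excess is a constant, however large the bounds are. We study whether such guarantees survive when the algorithm must also decide which nodes to connect.

All graphs are undirected, and all numerical data are non-negative rationals. Degree bounds are integers between 1 and $n=|V|$, and an unconstrained node has bound $n$.

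> **Prize-Collecting Degree-Constrained Steiner Tree**
> *Instance:* A graph $G=(V,E)$ with a root $r$, edge-costs $c_e$, node penalties $\pi_v$, and degree bounds $b(v)$.
> *Objective:* Find a tree $T$ containing $r$, with $\deg_T(v)\le b(v)$ for all $v$, that minimizes $\mathtt{val}(T)=c(T)+\pi(V\setminus V(T))$.

Here $\pi(X)=\sum_{v\in X}\pi_v$. In the version with *submodular penalties*, $\pi$ is instead a monotone submodular set-function given by an evaluation oracle. In our second problem the penalties are replaced by a hard requirement.

> **Degree-Constrained Quota Tree**
> *Instance:* A graph $G=(V,E)$ with a root $r$, edge-costs $c_e$, node prizes $p_v$, degree bounds $b(v)$, and a quota $Q$.
> *Objective:* Find a minimum-cost tree $T$ containing $r$, with $\deg_T(v)\le b(v)$ for all $v$, such that $p(V(T))\ge Q$.

With prizes in $\{0,1\}$ and $Q=k$ this is the degree-constrained Steiner $k$-Tree problem, which includes $k$-MST. The unrooted versions reduce to the rooted ones by trying every root.

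### 1.2. Previous and related work

Jain's iterative rounding method [11] was adapted to degree constraints in [14, 18]. Lau and Singh [15] used it to obtain ratio 2 with degrees at most $b(v)+3$ for Steiner trees and forests.

Without degree constraints, Prize-Collecting Steiner Tree has ratio 3 by threshold rounding [3], ratio 2 by the primal-dual method [7], and ratio below 1.8 by a more recent algorithm [1]. Hajiaghayi and Nasri [9] combined modular penalties with degree constraints, with multiplicative violation.

The work closest to ours is by Khandekar, Kortsarz, and Nutov [12, Theorem 1.4]. It covers submodular penalties and general edge-connectivity requirements. For trees, together with [15], it gives for every $\mu\in(0,1)$

$$\text{ratio }\ \max\Big\{\frac{2}{1-\mu},\frac1\mu\Big\}\qquad\text{with degrees at most }\ \frac{b(v)}{1-\mu}+3. \tag{1}$$

The best ratio in (1) is 3, with degrees $1.5\,b(v)+3$. The ratio tends to infinity as the coefficient of $b(v)$ tends to 1. We know of no earlier constant ratio with additive violation, even for modular penalties.

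For minimizing the maximum degree of a tree with $k$ terminals, without costs, [12] gives ratio $O(\sqrt{(k\log k)/\Delta^*})$, where $\Delta^*$ is the optimum. Polylogarithmic ratios in quasi-polynomial time follow from [8, 13].

### 1.3. Our results and techniques

We use the following relaxation, in which $y_v$ indicates that $v$ is in the tree. As usual, $\delta(S)$ is the set of edges with exactly one end in $S$.

$$
\begin{array}{ll}
x(\delta(S))\ge y_v & \text{for all } v\in S\subseteq V\setminus\{r\}\\
x(\delta(v))\le b(v)\,y_v & \text{for all } v\in V\\
y_r=1,\quad 0\le y\le 1,\quad x\ge 0 &
\end{array}\tag{2}
$$

**Theorem 1.1.** *For* Prize-Collecting Degree-Constrained Steiner Tree *with modular penalties, one can compute in polynomial time a tree $T$ containing $r$ such that $\deg_T(v)\le b(v)+3$ for all $v$, and*
$$\mathtt{val}(T)\le 2\sum_{e}c_ex_e+\sum_v\pi_v(1-y_v)$$
*for every solution $(x,y)$ of (2). In particular, $\mathtt{val}(T)\le 2\,\mathsf{opt}$.*

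This improves both the ratio and the degrees in (1). For trees, it attains the guarantees of Lau and Singh [15] and of Goemans and Williamson [7] simultaneously.

**Corollary 1.2.** *For every solution $(x,y)$ of (2) there is a distribution over trees $T$ containing $r$, each with degrees at most $b(v)+3$, such that $\Pr[e\in T]\le 2x_e$ and $\Pr[v\in T]\ge y_v$ for all $e$ and $v$.*

Indeed, otherwise the separating hyperplane theorem gives non-negative $c,\pi$ that contradict Theorem 1.1. Without degree bounds, such a distribution follows from the arborescence packing theorem of Bang-Jensen, Frank, and Jackson [2].

**Theorem 1.3.** *For every feasible instance of* Degree-Constrained Quota Tree*, one can compute in polynomial time a tree containing $r$, with prize at least $Q$, cost at most $5\,\mathsf{opt}$, and degrees at most $b(v)+5$.*

Our last result shows that (1) is optimal for submodular penalties when $\mu\le1/3$. It also shows that for such penalties, additive violation rules out every constant ratio.

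**Theorem 1.4.** *Fix $\mu\in(0,1)$, $\beta\ge0$, and $\rho<1/\mu$. For monotone submodular penalties, no randomized algorithm making polynomially many oracle queries returns, on every instance with probability at least $1/2$, a tree of value at most $\rho\cdot\mathsf{opt}$ with degrees at most $b(v)/(1-\mu)+\beta$. This holds even if $G$ is a star with zero edge-costs.*

*Why the degree bounds are scaled.* The relaxation in [12] has the constraints $x(\delta(v))\le b(v)$, and these cannot yield Theorem 1.1. Take a complete $\Delta$-ary tree of height $h$, with zero costs, unit penalties on the leaves, and all bounds equal to $(1-\epsilon)\Delta+1$. Giving value $1-\epsilon$ to all edges and non-root nodes incurs penalty $\epsilon\Delta^h$. If $\epsilon\Delta\ge2(\beta+1)$, then a tree with violation $\beta$ reaches at most $(1-\epsilon/2)^h\Delta^h$ leaves. So the gap approaches $1/\epsilon$ as $h$ grows. Scaled degree constraints were used before, on tree inputs, in [8, 13].

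Rounding (2) raises two difficulties. First, the cut requirements are themselves fractional variables. We show that each such variable can be assigned one tight set, which contains all the other sets of a laminar basis that use this variable. The variable pays for that set in the counting argument.

Second, an edge may be large relative to the $y$-values of its ends and still be tiny, so we cannot afford to buy it. We contract it *conditionally*: its cost is paid only if the contracted node ends up in the tree. This is affordable when both ends have the same $y$-value. We force this equality by splitting off edges at a node as soon as its degree constraint is dropped.

This use of splitting-off follows Goemans and Bertsimas [6]; see also [3]. Our counting builds on the arguments in [11, 15, 17].

Section 2 proves Theorem 1.1, Section 3 proves Theorem 1.3, and Section 4 proves Theorem 1.4.

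## 2. Prize-Collecting Degree-Constrained Steiner Tree (Theorem 1.1)

### 2.1. The algorithm

One algorithm serves both problems. Let $q=0$ and $p=\pi$ for the prize-collecting problem, and let $q=1$ for the quota problem.

The algorithm maintains a loopless multigraph $H=(N,F)$ with root $r$, edge-costs $c_e$, node-costs $w_u$, prizes $p_u$, and a set $B\subseteq N$ of *bounded* nodes. The nodes of $N\setminus(B\cup\{r\})$ are *free*. Initially $H=G$, $B=V$, and $w=0$. Let $P$ be the polytope

$$
\begin{array}{ll}
x(\delta(S))\ge y_v & \text{for all } v\in S\subseteq N\setminus\{r\}\\
x(\delta(v))\le b(v)\,y_v & \text{for all } v\in B\\
x(\delta(u))= y_u & \text{for all free } u\\
p\cdot y\ge Q & \text{only if } q=1\\
y_r=1,\quad 0\le y\le 1,\quad x\ge 0 . &
\end{array}
$$

The objective is to minimize $2c\cdot x+w\cdot y-(1-q)\,p\cdot y$. Each iteration computes an optimal extreme point $(x,y)$ of $P$ and applies the first applicable rule below. The algorithm stops when no rule applies.

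1. **Delete** an edge with $x_e=0$, or an isolated node with $y_u=0$.
2. **Release** a node $v\in B$ with $\deg_H(v)\le b(v)+3+q$, namely, remove it from $B$. If $v\ne r$, then for every two edges $e=uv$ and $f=vu'$ with $u\neq u'$, add a *shortcut* $uu'$ of cost $c_e+c_f$. The edges at $v$ are kept.
3. **Contract** an edge $e=uv$ with $u,v\notin B$ and $y_u=y_v\le 2x_e$, and discard loops. The new node has cost $w_u+w_v+c_e$ and prize $p_u+p_v$. It is the root if $r\in\{u,v\}$, and it is free otherwise.

There are at most $n$ releases, each adding $O(n^2)$ edges, and fewer than $n$ contractions. Hence the number of iterations is polynomial. Each LP is solvable in polynomial time, since the cut constraints can be separated by minimum cut computations.

The main step of the analysis is the following statement, proved in Sections 2.2 and 2.3.

**Lemma 2.1.** *When the algorithm stops, $B=\emptyset$, and either $N=\{r\}$, or $q=1$ and $H$ consists of a single edge $ru$.*

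To deduce Theorem 1.1 we need two invariants. The first relies on a theorem of Lovász [16]: *if all degrees in a multigraph are even, then the edges at any node $v$ can be paired so that replacing each pair $uv,vu'$ by an edge $uu'$ preserves the edge-connectivity between any two nodes other than $v$.*

**Lemma 2.2.** *After each iteration $P$ remains non-empty, and the optimal value does not increase.*

*Proof:* We transform $(x,y)$ into a solution of the new LP, keeping $p\cdot y$ unchanged and not increasing $2c\cdot x+w\cdot y$. For Rule 1 this is immediate.

For Rule 3, give the new node the value $\theta=y_u=y_v$. The cut constraints are inherited. If $u$ and $v$ are free, then $\theta\le x(\delta(\{u,v\}))\le2\theta-2x_e\le\theta$, so the new equality holds. The term $2c_ex_e$ is replaced by $c_e\theta$, which is no larger.

For Rule 2 we may assume $v\ne r$. Attach a new node $v'$ to $v$ by an edge of capacity $y_v$, so that the connectivity between $v'$ and $r$ is $y_v$. Scale all capacities to even integers, apply Lovász's theorem at $v$, discard loops, scale back, and rename $v'$ as $v$. Every resulting edge is an old edge or a shortcut, and the cost has not increased. Every node $u\neq r$ still has connectivity at least $y_u$ to $r$. No fractional degree has increased, and that of $v$ is at most $y_v$. Thus every free node $u$, including $v$, has fractional degree exactly $y_u$. □

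We associate with every node $u$ and edge $e$ of $H$ connected subgraphs $G_u$ and $G_e$ of $G$. Initially these are the node and the edge themselves. A shortcut of $e,f$ gets $G_e\cup G_f$, and the node obtained by contracting $e=uv$ gets $G_u\cup G_e\cup G_v$. By induction, $G_e$ meets the subgraphs of both ends of $e$, $c(G_e)\le c_e$, and $c(G_u)\le w_u$. Let $V_u\subseteq V(G_u)$ be the set of original nodes contracted into $u$. These sets are pairwise disjoint, and $p_u$ is the total prize of $V_u$.

**Lemma 2.3.** *When the algorithm stops, every $v\in V$ has degree at most $b(v)+3+q$ in the union of the subgraphs $G_u$ and $G_e$.*

*Proof:* The union never grows. The rules preserve the following property of each $v\in B$: apart from $G_v=\{v\}$, the node $v$ appears only in the subgraphs $G_e$ with $e\in\delta(v)$, and it has degree 1 in each of them. So when $v$ is released or deleted, its degree in the union is at most $\deg_H(v)\le b(v)+3+q$. By Lemma 2.1, this eventually happens to every node. □

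Now let $q=0$. By Lemma 2.1 the algorithm ends with $N=\{r\}$, and we return a spanning tree $T$ of $G_r$. Lemma 2.3 bounds its degrees. By Lemma 2.2, every solution $(x,y)$ of (2) satisfies
$$\mathtt{val}(T)\le w_r-p_r+\pi(V)\le 2c\cdot x-\pi\cdot y+\pi(V).$$
This proves Theorem 1.1, given Lemma 2.1.

### 2.2. Tight sets

Fix an extreme point $(x,y)$ to which no rule applies. Then $x>0$ and $y>0$, and $\deg(v)\ge b(v)+4+q$ for all $v\in B$. Write $d(S)=|\delta(S)|$ and $\hat y(S)=\max_{v\in S}y_v$.

**Claim 2.4.** *If $e=uv$ joins two free nodes and $y_u,y_v\le\theta$, then $x_e<\theta/2$.*

*Proof:* The cut $\{u,v\}$ gives $y_u+y_v-2x_e\ge\max\{y_u,y_v\}$, so $2x_e\le\min\{y_u,y_v\}$. If $2x_e\ge\theta$, then $y_u=y_v=2x_e$ and Rule 3 applies. □

**Definition 2.1.** A non-empty set $S\subseteq N\setminus\{r\}$ is *tight* if $x(\delta(S))=\hat y(S)$. Its *witnesses* are the nodes $v\in S$ with $y_v=\hat y(S)$. Call two nodes related if they are witnesses of the same tight set, or if both have $y$-value 1. The *classes* are those of the equivalence relation that this generates. The class of a tight set is the class of its witnesses. The class of $r$ is denoted by $K_0$, and is also regarded as the class of $N$. A class other than $K_0$ is *idle* if no tight set has this class.

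Note that $y$ is constant on each class, and that an idle class is a single node.

Consider vectors with one coordinate for each edge and one for each class $K\ne K_0$. Let $\mathbf e_K$ be the unit vector of $K$, and let $\mathbf e_{K_0}=0$. For a tight set $S$ of class $K$, and for a node $v\in B\cap K$ whose degree constraint holds with equality, define the *rows*
$$a_S=\chi^{\delta(S)}-\mathbf e_K,\qquad a_v=\chi^{\delta(v)}-b(v)\,\mathbf e_K .$$
A vector orthogonal to all rows defines a perturbation of $(x,y)$, in which $y$ changes uniformly on each class and is fixed on $K_0$. This perturbation preserves every constraint that holds with equality, except possibly the quota. Since $(x,y)$ is extreme, the common kernel of the rows has dimension at most $q$.

**Lemma 2.5.** *There are a laminar family $\mathcal L$ of tight sets and a set $D\subseteq B$ such that:*

(i) *The rows of $\mathcal L$ form a basis for the span of the rows of all tight sets. The rows of $\mathcal L\cup D$ form a basis for the span of all rows.*

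(ii) *For every non-idle class $K\ne K_0$, some member of $\mathcal L$ of class $K$, called its* top*, contains $K$ and all members of $\mathcal L$ of class $K$.*

*Proof:* Two sets *cross* if they intersect and neither contains the other. Let $S,X$ be crossing tight sets.

Suppose that $S\cap X$ contains a witness of one of them, say of $X$. Then $\hat y(S\cap X)=\hat y(X)$ and $\hat y(S\cup X)=\hat y(S)$. By submodularity of cuts, $S\cap X$ and $S\cup X$ are tight, and they have the classes of $X$ and $S$, respectively. Since $x>0$, we get $a_S+a_X=a_{S\cap X}+a_{S\cup X}$.

Otherwise, posimodularity shows in the same way that $S\setminus X$ and $X\setminus S$ are tight, with the classes of $S$ and $X$, and that $a_S+a_X=a_{S\setminus X}+a_{X\setminus S}$.

We use the following standard fact [11]. If $S$ crosses a member $X$ of a laminar family, then each of $S\cap X$, $S\cup X$, $S\setminus X$, $X\setminus S$ crosses fewer members of the family than $S$ does.

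Let $K\ne K_0$ be non-idle. Two tight sets with a common witness have a tight union, so a maximal tight set of class $K$ contains $K$. Process these classes in non-decreasing order of $y$. For each $K$ choose a tight set $M_K\supseteq K$ of class $K$ that crosses the fewest sets chosen earlier. An earlier set $M_{K'}$ contains no node of $K$, because such a node would be a witness of $M_{K'}$. If $M_K$ crossed $M_{K'}$, then one of $M_K\cup M_{K'}$ and $M_K\setminus M_{K'}$ would therefore be a better choice. Hence the sets $M_K$ form a laminar family.

Extend it to a maximal laminar family $\mathcal M$ of tight sets. Every tight set outside $\mathcal M$ crosses a member of $\mathcal M$. By the two identities and induction on the number of crossings, the rows of $\mathcal M$ span the rows of all tight sets.

Every member of $\mathcal M$ of class $K$ meets $M_K$, so one of these members contains all the others. Let it be the top of $K$. The rows of the tops are independent, since each uses its own class coordinate. Extend the tops to a basis $\mathcal L\subseteq\mathcal M$, and then add degree rows to obtain $D$. □

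View $\mathcal L\cup\{N\}$ as a tree ordered by inclusion. A set *owns* a node if it is the smallest set in this tree that contains the node. Lemma 2.5(ii) has two consequences:

- A member of $\mathcal L$ that is not a top has the class of its parent.
- A node whose class is not idle has the class of its owner.

For the class $K_0$, both statements hold because $y\le1$.

Let $\mathcal L'$ consist of the members of $\mathcal L$ that are not tops. Let $D'$ consist of the nodes of $D$ whose class is not idle. Define the *surplus* of $S\in\mathcal L\cup\{N\}$ by
$$\sigma(S)=\sum_{v\in S}\deg(v)-2\,|\{X\in\mathcal L':X\subsetneq S\}|-2\,|D'\cap S|-2 .$$

**Lemma 2.6.** *$\sigma(S)\le d(S)-2+2q$ for every $S\in\mathcal L\cup\{N\}$.*

*Proof:* Let $F(S)$ be the set of edges with both ends in $S$. Let $\mathcal K$ be the set of classes that meet $S$ and differ from the class of $S$. A class in $\mathcal K$ has $y$-value below $\hat y(S)$. So it is either an idle node of $S$, or its top is a proper subset of $S$. Conversely, every such node and every such top gives a distinct class in $\mathcal K$.

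Among the rows of $\mathcal L\cup D$, the coordinates in $F(S)\cup\mathcal K$ occur only in rows of proper subsets of $S$ and of nodes in $S$. The kernel has dimension at most $q$, hence
$$|F(S)|+|\mathcal K|\le|\{X\in\mathcal L:X\subsetneq S\}|+|D\cap S|+q .$$
Cancelling the tops and the idle nodes gives $|F(S)|\le|\{X\in\mathcal L':X\subsetneq S\}|+|D'\cap S|+q$. Finally, $\sum_{v\in S}\deg(v)=2|F(S)|+d(S)$. □

Suppose that a tight set $X$ has $\delta(X)=\{e\}$, and that the end $u$ of $e$ in $X$ is free. Then $x_e=\hat y(X)\ge y_u=x(\delta(u))$, so $e$ is the only edge at $u$. No edge leaves $X\setminus\{u\}$, and since $y>0$ we get $X=\{u\}$. If moreover $X\in\mathcal L'$, we call $X$ a *pendant*. A pendant has surplus $-1$.

**Claim 2.7.** *Let $\{u\}$ be a pendant with edge $e=uv$ and parent $S$. Then $x_e=\hat y(S)$, $v\in B\cup\{r\}$, and $S$ owns $v$.*

*Proof:* The sets $\{u\}$ and $S$ have the same class, so $x_e=y_u=\hat y(S)$. If $v\notin S$, then $\delta(S)=\{e\}$ and $a_S=a_{\{u\}}$, contradicting independence. If $v$ lies in a child $C$ of $S$, then $x(\delta(C))\le x_e$. In that case no edge leaves $C\cup\{u\}$, which violates a cut constraint. So $S$ owns $v$, and $v$ is not free by Claim 2.4. □

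For $v\in B\cup\{r\}$ let $\ell(v)$ be the number of pendants adjacent to $v$, and let
$$\tau(v)=\begin{cases}\deg(v)-\ell(v)-2&\text{if } v\in D',\\ \deg(v)-\ell(v)&\text{otherwise.}\end{cases}$$

**Claim 2.8.** *Let $v\in B$. Then $\tau(v)\ge3+q$. If $v\ne r$, then $\tau(v)\ge4+q$, and $\tau(v)=4$ implies that $v\in D'$, $b(v)-\ell(v)=2$, and $\deg(v)-\ell(v)=6$.*

*Proof:* Let $m=b(v)-\ell(v)$. Each pendant edge at $v$ has value at least $y_v$, while $x(\delta(v))\le b(v)y_v$ and $\deg(v)>b(v)$. Hence $m\ge1$. Also, $\deg(v)-\ell(v)\ge m+4+q$. It remains to exclude the case $m=1$ when $v\in D'\setminus\{r\}$.

In this case $v$ and its pendants have the class of the owner of $v$. Their union $Z$ satisfies $x(\delta(Z))=m\,y_v=y_v$, so $Z$ is tight. Then $a_v$ is the sum of $a_Z$ and the rows of these pendants, contradicting Lemma 2.5(i). □

### 2.3. The counting argument

**Definition 2.2.** Let $X\subseteq N\setminus\{r\}$ and $\theta\ge x(\delta(X))$. An edge $e$ is *$\theta$-heavy* if $x_e\ge\theta/2$. A $\theta$-heavy edge of $\delta(X)$ is *positive* for $X$ if its end in $X$ is bounded, and *negative* otherwise. Let $\mathrm{pos}_\theta(X)$ and $\mathrm{neg}_\theta(X)$ count these edges, so their sum is at most 2. Put
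$$\varphi_\theta(X)=\mathrm{pos}_\theta(X)-\mathrm{neg}_\theta(X),\qquad 
\omega_\theta(X)=\begin{cases}d(X)+\mathrm{neg}_\theta(X)&\text{if }\mathrm{pos}_\theta(X)=0,\\ \infty&\text{otherwise.}\end{cases}$$

We will play the following lower bound against Lemma 2.6.

**Lemma 2.9.** *Let $S\in\mathcal L$ and $\theta=\hat y(S)$. Then $\sigma(S)-\varphi_\theta(S)\ge\min\{2,\ \omega_\theta(S)-2\}$.*

To set up the induction, fix $S\in\mathcal L\cup\{N\}$, let $\theta=\hat y(S)$, and omit the subscript $\theta$. We define two kinds of *parts* of $S$.

- A *regular part* is a child $X\in\mathcal L'$ that is not a pendant. It has $x(\delta(X))=\theta$. Put $\tau(X)=\sigma(X)$.
- A *loose part* is either a child $X$ that is a top, with $\tau(X)=\sigma(X)+2$, or a set $X=\{u\}$ where $u$ is a free node owned by $S$, with $\tau(X)=\deg(u)$.

Let $O$ be the set of nodes of $B\cup\{r\}$ owned by $S$. By Claim 2.7, $S$ is the disjoint union of its parts, the set $O$, and the pendants adjacent to $O$. Therefore
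$$\sigma(S)+2=\sum_{X\text{ a part}}\tau(X)+\sum_{v\in O}\tau(v).\tag{3}$$
For a part $X$ let $\varepsilon(X)=\tau(X)-\varphi(X)$.

**Claim 2.10.** *Suppose that Lemma 2.9 holds for the children of $S$.*

(i) *A regular part $X$ has $\omega(X)\ge3$ and $\varepsilon(X)\ge\min\{2,\omega(X)-2\}\ge\max\{1,\mathrm{neg}(X)\}$.*

(ii) *A loose part $X$ has $\varepsilon(X)\ge\min\{3,\omega(X)\}\ge \mathrm{neg}(X)+1$.*

*Proof:* We prove (i). If $\delta(X)$ has no heavy edge, then $d(X)\ge3$. If it has a negative edge, then $d(X)\ge2$, since $X$ is not a pendant. Thus $\omega(X)\ge3$ in all cases, and $\omega(X)=4$ when $\mathrm{neg}(X)=2$. Now apply Lemma 2.9 to $X$.

We prove (ii). The second inequality follows from $d(X)\ge1$ and $\mathrm{neg}(X)\le2$. For an owned free node, $\varepsilon(X)=\omega(X)$. So let $X$ be a top, and let $\eta=\hat y(X)\le\theta$. Let $j$ be the number of negative $\eta$-heavy edges of $X$ that are not $\theta$-heavy. Then $\varphi(X)\le\varphi_\eta(X)+j$, and Lemma 2.9 gives
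$$\varepsilon(X)\ge\min\{4,\omega_\eta(X)\}-j .$$
If $\omega_\eta(X)\le4$, the right-hand side equals $\omega(X)$. Otherwise $j\le1$, since $j=2$ forces $\omega_\eta(X)=4$, and the right-hand side is at least 3. □

*Proof of Lemma 2.9:* We use induction from the leaves of $\mathcal L$, so Claim 2.10 is available. Call an edge *internal* if it joins two distinct parts of $S$.

**Case 1: $O=\emptyset$.** By Claim 2.4, a heavy internal edge has a bounded end, so it is positive for at least one of its two parts. Hence $\sum_X\varphi(X)\ge\varphi(S)$, and (3) gives
$$\sigma(S)-\varphi(S)\ge\sum_X\varepsilon(X)-2 .$$
It suffices to show that $\sum_X\varepsilon(X)\le3$ implies $\sum_X\varepsilon(X)\ge\omega(S)$. If $S$ is a single free node, the latter holds with equality. Otherwise $S$ has at least two parts, so each part has $\varepsilon(X)\in\{1,2\}$.

Suppose that a regular part $C$ has $\omega(C)\ge4$. Then $\varepsilon(C)=2$, and there is exactly one other part $X$, with $\varepsilon(X)=1$. Since $x(\delta(S))=x(\delta(C))$, half of the value $x(\delta(X))$ goes to $C$ and the other half leaves $S$. If $X$ is loose, this gives $\omega(X)\ge2$. If $X$ is regular, each half consists of one heavy edge or of at least two edges, so $\omega(X)\ge4$. Either way $\varepsilon(X)\ge2$, a contradiction.

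Thus every regular part has $\omega(X)=3\le\varepsilon(X)+2$, and every loose part has $\omega(X)\le\varepsilon(X)$. In particular no part has a positive edge, so no internal edge is heavy.

Let $h$ be the number of regular parts. We claim that the number $i$ of internal edges is at least $h$. If $h\ge2$, the internal edges have total value at least $(h-1)\theta/2$, and each has value below $\theta/2$. If $h=1$, the regular part $C$ has $\delta(C)\ne\delta(S)$ by independence. These two cuts have equal value, so some edge of $\delta(C)$ is internal. Consequently,
$$\omega(S)=\sum_X\omega(X)-2i\le\sum_X\varepsilon(X)+2h-2i\le\sum_X\varepsilon(X).$$

**Case 2: $O\ne\emptyset$.** We show that $\sigma(S)-\varphi(S)\ge2$. For a part $X$, let $s(X)$ be $\varepsilon(X)$ plus the number of positive edges of $X$ with both ends in $S$, minus the number of negative edges of $X$ with both ends in $S$. By Claim 2.10, $s(X)\ge0$, and $s(X)\ge1$ if $X$ is loose. Let $g\le2$ be the number of heavy edges of $\delta(S)$ with an end in $O$. Then (3) becomes
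$$\sigma(S)-\varphi(S)=\sum_X s(X)+\sum_{v\in O}\tau(v)-g-2 .$$
By Claim 2.8 we are done if $|O|\ge2$ or $g=0$. So let $O=\{v\}$ and $g\ge1$.

If $g=2$, then $d(S)=2$ and $\varphi(S)=2$. This gives $\sigma(S)\ge\tau(v)-2\ge2+q>2q$, contradicting Lemma 2.6.

Thus $g=1$, and we are done unless $\tau(v)=4$ and $s(X)=0$ for all parts $X$. Assume this, and measure $x$ in units of $\theta$. By Claim 2.8, $v\in D'$, and $v$ has six non-pendant edges, of total value 2.

Every part $X$ is now regular, has $\varepsilon(X)=\mathrm{neg}(X)$, and has all its negative edges inside $S$. By Claim 2.10(i), $\delta(X)$ consists either of two negative edges, or of one negative edge and one non-heavy edge. No part has a positive edge, so by Claim 2.4 every negative edge of a part ends at $v$.

Let $\lambda$ be the total value of the edges from $v$ to the parts. Each part receives from $v$ either one heavy edge or two edges of total value 1. So there are at most $2\lambda$ such edges, and at most $2\lambda$ parts. The edges at $v$ that leave $S$ have total value $2-\lambda\in[\frac12,1]$, so $1\le\lambda\le\frac32$.

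If $\lambda=\frac32$, then only one edge at $v$ leaves $S$, and $v$ has at most four non-pendant edges, a contradiction. So $\lambda<\frac32$, and there are one or two parts.

- Suppose that there is one part $X$. Then $\lambda=1$ and $\delta(X)\subseteq\delta(v)$. Hence $a_v$ is the sum of $a_S$, $a_X$, and the rows of the pendants at $v$. This contradicts independence.
- Suppose that there are two parts, and let $z$ be the total value of the edges between them. From $1=x(\delta(S))=4-2\lambda-2z$ we get $z=\frac32-\lambda>0$. So the two parts share their non-heavy edge, and $\lambda=2(1-z)$. These equations give $z=\frac12$, so this edge is heavy, a contradiction. □

*Proof of Lemma 2.1:* Take $S=N$ and $\theta=1$. By Lemma 2.6, the right-hand side of (3) is at most $2q$. By Claim 2.10, every part has $\tau(X)\ge\varepsilon(X)-\mathrm{neg}(X)\ge0$, and every loose part has $\tau(X)\ge1$. A bounded node has $\tau(v)\ge3+q>2q$. Hence $O=\{r\}$ and $r\notin B$. No pendant is adjacent to $r$, since Rule 3 would apply to its edge. Therefore
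$$\deg(r)+\sum_X\tau(X)\le2q .\tag{4}$$
If $N=\{r\}$ we are done. Otherwise $\deg(r)\ge1$, so $q=1$ and $\deg(r)\le2$.

Suppose that $y_v=1$ for some $v\ne r$. Let $e=ru$ be an edge at $r$ of maximum value, so $x_e\ge\frac12$. If $u$ is bounded, then $e$ is positive for the part $X$ containing $u$. Then $\varepsilon(X)\ge2$ and $\varphi(X)\ge0$, so $\tau(X)\ge2$, contradicting (4). If $u$ is free, then $y_u<1$ by Rule 3, and so $u\neq v$. Now
$$1\le x(\delta(N\setminus\{r,u\}))\le x(\delta(r))+y_u-2x_e\le y_u<1,$$
which is again a contradiction.

Hence $K_0=\{r\}$, and all parts are loose. By (4), $\deg(r)=1$, and there is a single part $X=N\setminus\{r\}$, with $\tau(X)=1$. If $X$ is an owned free node, we are done. Otherwise $X$ is a top with $d(X)=1$ and $\sigma(X)=-1$. The end in $X$ of its edge is free, as otherwise Lemma 2.9 would give $\sigma(X)\ge3$. As observed before Claim 2.7, $X$ is then a single free node. □

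This completes the proof of Theorem 1.1.

## 3. Degree-Constrained Quota Tree (Theorem 1.3)

The algorithm of Section 2 leaves at most one fractional node. We round it by the tour-cutting argument used for $k$-MST in [5, 4].

Let $R\le\mathsf{opt}$ be the largest distance in $G$ from $r$ to a node of an optimal tree. There are at most $n$ candidates for $R$. We try each candidate for which the LP below is feasible, and return the cheapest result. The quota and degree guarantees hold for every such candidate, so it suffices to bound the cost for the correct one.

Remove the nodes at distance more than $R$ from $r$, and run the algorithm with $q=1$. The initial LP value is at most $2\,\mathsf{opt}$. If the algorithm ends with $N=\{r\}$, then a spanning tree of $G_r$ is as required, by Lemmas 2.2 and 2.3. Otherwise $N=\{r,u\}$. Put $\lambda=y_u$, and note that $\lambda<1$ by Rule 3. We have
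$$w_r+\lambda w_u\le2\,\mathsf{opt},\qquad p_r+\lambda p_u\ge Q .$$

**Lemma 3.1.** *One can find in polynomial time a connected subgraph $W$ of $G_u$, of cost at most $2\lambda w_u$, that contains nodes of $V_u$ of total prize at least $\lambda p_u$.*

*Proof:* We may assume $p_u>0$. Doubling a spanning tree of $G_u$ gives a closed walk of cost at most $2w_u$. The first visits to the nodes of $V_u$ with positive prize cut this walk into segments.

Represent these nodes, in the same cyclic order, by consecutive arcs of a circle of circumference $p_u$, each as long as the prize of its node. Each boundary point between arcs corresponds to one segment. Choose a uniformly random interval of length $\lambda p_u$ on the circle. Let $W$ consist of the nodes whose arcs meet the interval, together with the segments whose boundary points lie in it.

Then $W$ is connected and has the required prize. Each segment is taken with probability $\lambda$, so the expected cost is at most $2\lambda w_u$. There are $O(n)$ possible outcomes, and we take the cheapest. □

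If $W$ and $G_r$ are disjoint, join them by a shortest path in $G$ that has no inner node in either of them. This path costs at most $R$. Return a spanning tree of the resulting graph.

Since $V_r\cap V_u=\emptyset$, the prize is at least $p_r+\lambda p_u\ge Q$. The cost is at most $w_r+2\lambda w_u+R\le5\,\mathsf{opt}$. By Lemma 2.3, the degrees in $G_r\cup W$ are at most $b(v)+4$. The path adds 1 at each of its ends, and its inner nodes have degree 2. Theorem 1.3 follows.

## 4. Submodular penalties (Theorem 1.4)

We use the hidden-set construction of Svitkina and Fleischer [19], with parameters chosen to match (1).

Choose a rational $\epsilon\in(0,\frac12)$ with $1/(\mu+4\epsilon)>\rho$. Let $G$ be a star with center $r$, a set $U$ of $m$ leaves, and zero costs. Let $b(r)=\lfloor(1-\mu)(1-2\epsilon)m\rfloor$ and $\theta=1-b(r)/m$. For large $m$ we have $\theta\le\mu+3\epsilon$ and
$$b(r)/(1-\mu)+\beta\le(1-\epsilon)m .$$
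So every tree that the algorithm is allowed to return omits at least $\epsilon m$ leaves.

Let $\gamma=(\theta+\epsilon)\epsilon$, and let $Z$ be a uniformly random subset of $U$ of size $b(r)$. For $X\subseteq U$ define
$$\pi_0(X)=\min\{\epsilon m,\ |X|\},\qquad
\pi_Z(X)=\min\big\{\epsilon m,\ |X\cap Z|+\min\{|X\setminus Z|,\gamma m\}\big\}.$$
Both functions are monotone and submodular, since this class is closed under sums and under truncation by a constant.

**Lemma 4.1.** *For every fixed $X\subseteq U$, $\Pr[\pi_Z(X)\ne\pi_0(X)]\le e^{-2\epsilon^4m}$.*

*Proof:* The two values differ only if both $|X\setminus Z|>\gamma m$ and $|X\cap Z|<(\epsilon-\gamma)m$. If $|X|\le\epsilon m$, the first event requires $|X\setminus Z|$ to exceed its mean $\theta|X|$ by at least $\epsilon^2m$. If $|X|>\epsilon m$, the second requires $|X\cap Z|$ to fall below its mean $(1-\theta)|X|$ by at least $\epsilon^2m$. By Hoeffding's inequality for sampling without replacement [10], a one-sided deviation of $t$ has probability at most $e^{-2t^2/|X|}\le e^{-2t^2/m}$. □

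Fix the random bits of the algorithm, and run it with the oracle $\pi_0$. Its queries and the set of leaves that it omits are polynomially many sets, independent of $Z$. By Lemma 4.1, with probability $1-o(1)$ the function $\pi_Z$ agrees with $\pi_0$ on all of them. In that event the algorithm returns the same tree on $\pi_Z$, and if this tree obeys the relaxed degree bound then its value is $\epsilon m$.

The star on $Z\cup\{r\}$ obeys the original bound and has value $\pi_Z(U\setminus Z)\le\gamma m$. The ratio is thus at least $1/(\theta+\epsilon)\ge1/(\mu+4\epsilon)>\rho$. Averaging over the random bits, there is a set $Z$ on which the algorithm succeeds with probability $o(1)$. This proves Theorem 1.4.

## 5. Discussion and open problems

For rooted trees, the multiplicative degree violation in [12] is necessary with submodular penalties and avoidable with modular ones. Very large penalties turn Theorem 1.1 into the Steiner tree result of [15], so improving either of its constants would improve that result as well.

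The main question left open is whether modular penalties on *pairs* of nodes allow a constant ratio with additive violation, for Steiner forests or for higher edge-connectivity. Our relaxation scales the degree bound of a node by its connectivity to a single root. In a forest, a node that is cut off from one terminal may still be needed by other pairs, and we do not know the right analogue of (2).

We also do not know whether Degree-Constrained Quota Tree admits ratio 2 with additive violation. Our algorithm loses more than a factor of 2 only when it rounds the last fractional node.
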